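\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title[The price of an unknown operator]{The Price of an Unknown Operator: Minimax Rates and Constants for the Noise Covariance of a Parabolic SPDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60H15, 62C20, 62G05, 62M10, 47A55}
\keywords{Stochastic partial differential equations, noise covariance estimation, minimax risk, realized kernels, operator logarithm}

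\begin{document}

\begin{abstract}
We determine how accurately the trace-class noise covariance $Q$ of a linear parabolic SPDE can be estimated from $n$ observations at time step $\Delta$ when the self-adjoint operator $A$ is unknown. If $A^{\gamma/2}Q$ is Hilbert--Schmidt and $0<\gamma<1$, the realized covariation converges at the rate $\Delta^{\gamma/2}$. We show that the best quadratic estimator with scalar weights has the rate $(\Delta/\log\log n)^{\gamma/2}$, whereas the minimax rate is $(\Delta/\log n)^{\gamma/2}$. The latter is attained by an explicit nonlinear estimator, also from local averages in space, and is polynomially slower than what is possible for known $A$. When $A$ and $Q$ share an unknown eigenbasis, we find the exact asymptotic constant. Without a common eigenbasis, the risk is asymptotically larger by a factor of at least $\sqrt2$.
\end{abstract}
\maketitle

\section{Introduction and preliminaries}

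\subsection{Introduction}
The spatial covariance of the noise is a central modelling choice in a stochastic partial differential equation (SPDE), and one would like to infer it without first committing to a differential operator. Petersson and Schroers \cite{PS} showed that parabolic equations allow this. They consider
\begin{equation}\label{eq:spde}
\dd X_t+AX_t\dd t=\dd W_t,\qquad t\ge0,
\end{equation}
in $H=L^2(\mathcal D)$, where $A$ is unknown, self-adjoint and positive, and $W$ is a Wiener process with trace-class covariance $Q$. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, and $T=n\Delta$. If $A^{\gamma/2}Q$ is Hilbert--Schmidt and $T$ is fixed, the normalized realized covariation estimates $Q$ at the rate $\Delta^{\min(\gamma,1)/2}$ in Hilbert--Schmidt norm \cite[Theorem 4.9]{PS}. For $\gamma<1$ the bias dominates, and \cite[Proposition 4.12]{PS} shows for $\gamma\in(1/2,1)$ that the exponent cannot be improved for this estimator.

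We ask how much of this loss is due to the estimator, and how much is the unavoidable price of not knowing $A$. For $0<\gamma<1$, $\Delta\le1$ and $T\ge1$, the worst-case root mean square errors turn out to have the following orders.
\begin{center}\smallskip
\begin{tabular}{ll}
\hline
realized covariation & $\Delta^{\gamma/2}$\\
best estimator of the form $\sum_{i,j}w_{ij}X_{i\Delta}\otimes X_{j\Delta}$ & $(\Delta/\log\log n)^{\gamma/2}$\\
best estimator & $(\Delta/\log n)^{\gamma/2}$\\
best estimator when $A$ is known & at most $(\Delta/n)^{\gamma/(2+2\gamma)}$\\
\hline
\end{tabular}\smallskip
\end{center}
The realized covariation is thus not rate optimal, and no linear bias correction makes it so. Even the optimal estimator pays a power of $n$ for not knowing $A$. If $A$ and $Q$ have a common but unknown eigenbasis, $T=1$, and the Hilbert--Schmidt norm of $A^{\gamma/2}Q$ is at most $R$, we show that the minimax error is asymptotic to
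\begin{equation}\label{eq:constant}
c_\gamma R\left(\frac{2}{(1-\gamma)\,n\log n}\right)^{\gamma/2},
\qquad c_\gamma:=\max_{u\ge1}\frac{u-1}{1+u^{1+\gamma/2}}.
\end{equation}

The logarithm has a simple origin. In a mode with large eigenvalue $\lambda$ and noise variance $q$, the variance of the data reveals only $q/\lambda$. The eigenvalue must be read from the autocorrelation $e^{-\lambda\Delta}$, which is visible until $\lambda\Delta$ is of order $\log n$. The difficulty is to exploit this when the modes are unknown, infinitely many and correlated. One then has to take the logarithm of an estimate of $e^{-\Delta A}$ that is accurate only in the directions excited by the noise, and these directions do not span an invariant subspace. Our main tool is a stability estimate for this situation (Proposition \ref{prop:stability}).

The closest earlier results are those of \cite{PS}. The semigroup-adjusted realized covariation of \cite{BSV22,BSV24,Sch} applies to much more general equations but requires $A$, and \cite[Theorem 3.7]{Sch} again gives the rate $\Delta^{\gamma/2}$ under the present condition. Kloster and Benth \cite{KB} insert an estimated semigroup; their long-span target is a finite-dimensional, semigroup-weighted covariance. The confounding of volatility and diffusivity is familiar from parametric models \cite{Chong,HT}, and information bounds for parameters of evolution equations under measurement noise are given in \cite{PR}. Recovering a generator from a transition operator is the basis of low-frequency inference for diffusions \cite{GHR,Nickl}, and a logarithmic stability estimate for the diffusivity appears in \cite{Nickl}. Those works use the differential structure of the generator, which is not available here. We know of no earlier minimax bound for $Q$ over the class of \cite{PS}.

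Section \ref{sec:ident} expresses $Q$ through autocovariances of increments. Section \ref{sec:sampling} describes the sampling schemes and the estimator. Rates are stated in Section \ref{sec:rates} and constants in Section \ref{sec:constants}. Appendix \ref{app:stability} contains the stability estimate and Appendix \ref{app:proofs} the remaining proofs.

\subsection{Preliminaries and notation}
Let $\mathcal D$ be a bounded Lipschitz domain and $H=L^2(\mathcal D)$. We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. We put $(u\otimes v)w=\langle v,w\rangle u$ and $u^{\otimes2}=u\otimes u$. Inequalities between self-adjoint operators refer to quadratic forms.

Throughout, $\gamma\in(0,1)$ and $\tau,R>0$ are fixed, and $1/n\le\Delta\le1$. Constants implied by $\lesssim$ and $\asymp$ may depend on $\gamma,\tau,R,\mathcal D$ and the constant $K_0$ of Assumption \ref{ass:O}. Limits are taken as $n\to\infty$, with $\Delta$ depending on $n$ in an arbitrary way. We set
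\[
r:=R\Delta^{\gamma/2},\qquad \omega:=n\Delta^\gamma\in[n^{1-\gamma},n].
\]

It is convenient to take $\Delta$ as the unit of time. The process $Z_t=\Delta^{-1/2}X_{t\Delta}$ solves \eqref{eq:spde} with the same $Q$ and with $\sA:=\Delta A$ in place of $A$. Put $S^t=e^{-t\sA}$, $S=S^1$ and
\[
\Sigma_t=\int_0^tS^uQS^u\dd u,\qquad\Sigma=\Sigma_\infty .
\]
The mild solution satisfies $Z_i=SZ_{i-1}+\eps_i$, where $\eps_i\sim N(0,\Sigma_1)$ is independent of the past. We write $D_i=Z_i-Z_{i-1}$. Matrix entries refer to an eigenbasis $(e_j)$ of $\sA$, with eigenvalues $x_j$, and $s_j=e^{-x_j}$.

\section{Identification through realized autocovariations}\label{sec:ident}

We use a quantitative form of \cite[Assumptions 1 and 2]{PS}.

\begin{assumption}\label{ass:model}
The operator $A$ is self-adjoint and positive definite with compact inverse, $X_0$ is independent of $W$, and
\[
\tr Q\le\tau,\qquad\|A^{\gamma/2}Q\|_2\le R,\qquad\E\|A^{1/2}X_0\|^4\le\tau^2 .
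\]
\end{assumption}

Let $\Theta$ be the set of these models. Let $\Theta^c$ be the subset in which $A$ and $Q$ have a common orthonormal eigenbasis, as in \cite[Example 4.5]{PS}. For $\Theta'\subset\Theta$, define
\[
\cR(\widehat Q,\Theta')=\sup_{\Theta'}\big(\E\|\widehat Q-Q\|_2^2\big)^{1/2},
\qquad\cR(\Theta')=\inf_{\widehat Q}\cR(\widehat Q,\Theta'),
\]
where the infimum is over all measurable functions of $X_0,\dots,X_{n\Delta}$.

\begin{remark}[On the initial condition]
Both $X_0=0$ and the stationary initial law are allowed. If $X_0$ is only bounded in $L^4(\Omega,H)$, one can discard the first half of the sample. Since $T\ge1$, the new initial value satisfies Assumption \ref{ass:model} with a larger $\tau$.
\end{remark}

The realized autocovariations are
\[
\widehat\Gamma_k=\frac1n\sum_{i=k+1}^nD_i\otimes D_{i-k},\qquad0\le k<n.
\]
In particular, $\widehat\Gamma_0$ is the estimator of \cite{PS}. With $B:=(I-S)^2\Sigma$, the stationary autocovariances of the increments are
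\[
\Gamma_0=(I-S)\Sigma+\Sigma(I-S),\qquad\Gamma_k=-S^{k-1}B\quad(k\ge1).
\]
We also need the function
\begin{equation}\label{eq:psi}
\psi(x)=\frac{x-1+e^{-x}}{(1-e^{-x})^2}=\sum_{k\ge0}\frac{(1-e^{-x})^k}{k+2},\qquad x\ge0 .
\end{equation}
The series shows that $\psi(0)=1/2$ and $0\le\psi'\le1$.

\begin{lemma}\label{lem:ident}
Under Assumption \ref{ass:model},
\begin{gather}
Q=\Gamma_0+\psi(\sA)B+(\psi(\sA)B)^*,\label{eq:identity}\\
\|(I+\sA)^{1+\gamma/2}B\|_2\le3r,\label{eq:B}\\
\sup_{0\le k<n}\E\|\widehat\Gamma_k-\Gamma_k\|_2^2\lesssim n^{-1}.\label{eq:auto}
\end{gather}
\end{lemma}

Thus $\Gamma_0$ and $B=-\Gamma_1$ can be estimated at the parametric rate. The whole problem lies in applying the unknown operator $\psi(\sA)$ to $B$.

\section{Sampling setting and the estimator}\label{sec:sampling}

For the main upper bound we allow the data to be $OX_0,\dots,OX_{n\Delta}$, where $O$ is as follows.

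\begin{assumption}\label{ass:O}
The operator $O$ is an orthogonal projection on $H$, and
\[
\|(I-O)A^{-1/2}\|\le K_0\Delta^{1/2}n^{-1/4}.
\]
\end{assumption}

This covers continuous spatial sampling, $O=I$. It also covers local averages over a non-degenerate mesh of width $h$. For these, $\|I-O\|_{H^1\to H}\lesssim h$ by \cite[Lemma 3.4]{PS}. So if $A^{-1/2}$ is bounded from $H$ to the Sobolev space $H^1$ and $T$ is fixed, it suffices that $h=\mathcal O(\Delta^{3/4})$. We do not claim that this coupling is optimal.

The estimator has one tuning parameter, an integer $m\ge2$. Put $\rho=1-1/m$ and $\kappa=m^3/n$, and define the truncated logarithm
\[
\mathfrak a_\ell(s)=\min\{(-\log|s|)_+,\ell\},\qquad\mathfrak a_\ell(0)=\ell .
\]
\begin{enumerate}[label=\arabic*.]
\item Filter the increments by setting $Y_0=0$ and $Y_i=\rho Y_{i-1}+D_i$. The vectors $OY_i$ can be computed from the data.
\item With $V=\kappa I+n^{-1}\sum_{i=1}^n(OY_{i-1})^{\otimes2}$, let $\widehat S$ be the unique solution of
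\begin{equation}\label{eq:lyap}
\widehat SV+V\widehat S=\frac1n\sum_{i=1}^n\big(OY_i\otimes OY_{i-1}+OY_{i-1}\otimes OY_i\big).
\end{equation}
\item With $\widehat\sA=\mathfrak a_{\log m}(\widehat S)$ and $\widehat B=-O\widehat\Gamma_1O$, set
\[
\widehat Q_m=O\widehat\Gamma_0O+\psi(\widehat\sA)\widehat B+(\psi(\widehat\sA)\widehat B)^* .
\]
\end{enumerate}
All three steps are matrix computations on the span of the observed increments.

\begin{remark}[On the construction]
Equation \eqref{eq:lyap} is the normal equation of a ridge regression over self-adjoint operators, a regularized symmetric Procrustes problem \cite{Higham}. Symmetry matters because the solution map of \eqref{eq:lyap} preserves order. It therefore turns a relative error bound for quadratic forms into an operator norm bound, whatever the condition number of $V$. The filter keeps the slow modes, which behave like random walks, from inflating the trace of the Gram operator.
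\end{remark}

\section{Convergence rates}\label{sec:rates}

\subsection{The minimax rate}

\begin{theorem}\label{thm:rate}
The following bounds hold.
\begin{enumerate}[label=(\Alph*)]
\item Under Assumptions \ref{ass:model} and \ref{ass:O}, for every integer $2\le m\le\omega^{1/6}$,
\[
\big(\E\|\widehat Q_m-Q\|_2^2\big)^{1/2}\lesssim(\Delta/\log m)^{\gamma/2}.
\]
\item Let $A_0$ be the negative Dirichlet Laplacian. Let $\Theta^0\subset\Theta^c$ consist of the models with $A\in\{A_0,2A_0\}$, $X_0=0$ and $Q$ of rank one. For large $n$,
\[
\cR(\Theta^0)\gtrsim(\Delta/\log n)^{\gamma/2}.
\]
\end{enumerate}
In particular, $\cR(\Theta)\asymp\cR(\Theta^c)\asymp(\Delta/\log n)^{\gamma/2}$.
\end{theorem}

A completely unknown operator therefore costs no more, in order, than an unknown diffusivity taking one of two values. The choice $m=\lfloor n^{\epsilon}\rfloor$ gives the optimal rate simultaneously for all $\gamma\le1-6\epsilon$ and all $\tau,R$. Part (B) also shows that, for fixed $T$, the threshold $\gamma=1$ of \cite{PS} for the rate $\sqrt\Delta$ cannot be lowered by any estimator, if the rate is to hold uniformly.

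\begin{remark}[Long observation windows]
It is suggested in \cite[Remark 4.8]{PS} that the bias might be estimated when $T\to\infty$. Theorem \ref{thm:rate} shows how far this goes. Uniformly consistent estimation is possible even for fixed $\Delta$, but only at the rate $(\log T)^{-\gamma/2}$. If $T$ grows polynomially in $1/\Delta$, the minimax rate is the same as for $T=1$.
\end{remark}

The next bound, which serves as a benchmark, shows that the loss is caused by not knowing $A$.

\begin{proposition}\label{prop:known}
If $A$ is known and $O=I$, there is an estimator whose root mean square error is $\lesssim(\Delta/n)^{\gamma/(2+2\gamma)}$ under Assumption \ref{ass:model}. For $T=1$ this rate is $\Delta^{\gamma/(1+\gamma)}$.
\end{proposition}

\subsection{Quadratic estimators}
Let $\mathcal Q$ be the class of estimators $\sum_{i,j=0}^nw_{ij}Z_i\otimes Z_j$ with deterministic real weights, which may depend on $n,\Delta,\gamma,\tau,R$. It contains realized kernels \cite{BHLS} and all linear combinations of realized covariations on subgrids, such as two-scale estimators \cite{ZMA} and Richardson extrapolations of any order.

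\begin{theorem}\label{thm:quadratic}
For large $n$,
\[
\inf_{\widehat Q\in\mathcal Q}\cR(\widehat Q,\Theta)\asymp
\inf_{\widehat Q\in\mathcal Q}\cR(\widehat Q,\Theta^c)\asymp
(\Delta/\log\log n)^{\gamma/2}.
\]
\end{theorem}

Such estimators approximate $-\log S$ by a polynomial in $S$. Their variance limits the effective degree to order $\log n$, and a polynomial of that degree cannot separate points much smaller than $(\log n)^{-2}$.

\section{Exact asymptotic risk}\label{sec:constants}

In this section $O=I$. On $\Theta^c$, an optimal estimator can be built from $\widehat\Gamma_0,\widehat\Gamma_1,\widehat\Gamma_2$ alone. Let $\widetilde S$ minimize $\|U\widehat\Gamma_1-\widehat\Gamma_2\|_2$ over self-adjoint $U$ with $0\le U\le I$ and with range in the span of the increments. Among the minimizers, take the one with least Hilbert--Schmidt norm. For large $n$, put
\[
\ell=\tfrac12\log\omega-3\log\log\omega .
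\]
Let $\varphi(x)=x$ on $[0,\ell]$ and $\varphi(x)=(1+c_\gamma)\ell$ on $[\ell+1,\infty]$, with linear interpolation in between. Define $f(s)=\psi(\varphi(-\log s))$ for $s\in[0,1]$, and
\[
\widetilde Q=\widehat\Gamma_0-f(\widetilde S)\widehat\Gamma_1-(f(\widetilde S)\widehat\Gamma_1)^* .
\]
Modes that are too fast to be resolved are thus assigned the rate $(1+c_\gamma)\ell$, which lies beyond the resolution limit $\ell$.

\begin{theorem}\label{thm:constant}
Let $v_n=R(2\Delta/\log\omega)^{\gamma/2}$, and let $c_\gamma$ be as in \eqref{eq:constant}.
\begin{enumerate}[label=(\Alph*)]
\item $\lim\cR(\Theta^c)/v_n=\lim\cR(\widetilde Q,\Theta^c)/v_n=c_\gamma$.
\item $\liminf\cR(\Theta)/v_n\ge\sqrt2\,c_\gamma$.
\end{enumerate}
\end{theorem}

For $T=1$ we have $\log\omega=(1-\gamma)\log n$, which gives \eqref{eq:constant}. The factor $1-\gamma$ comes from the unknown eigenfunctions. The least favourable models spread the noise over roughly $d=\Delta^{-\gamma}$ modes in a random basis. That basis cannot be learned once the autocorrelations fall below $\sqrt{d/n}=\omega^{-1/2}$.

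\begin{remark}[Scope]
We have not determined the exact constant on $\Theta$. Also, Theorem \ref{thm:constant} concerns the abstract class of Assumption \ref{ass:model}. Its least favourable operators, unlike those of Theorem \ref{thm:rate}(B), are not differential operators.
\end{remark}

\appendix

\section{Stability of the logarithm along an orbit}\label{app:stability}

Two self-adjoint operators can agree on a vector $b$ while their logarithms differ greatly on $b$. We show that approximate agreement along the whole orbit $(S^tb)_{t\ge0}$ is enough. The proof combines the Poisson cut-offs of the real inversion formula for Laplace transforms \cite[Section VII.6]{Feller} with a spectral separation argument in the spirit of \cite{DK}.

\begin{proposition}\label{prop:stability}
Let $\sA\ge0$ be self-adjoint on a Hilbert space, let $S^t=e^{-t\sA}$, and let $S'$ be self-adjoint with $\|S'-S\|\le3$. Suppose that $L\ge1$ and
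\[
\|(I+\sA)^{1+\gamma/2}b\|\le1,\qquad\sup_{t\ge0}\|(S'-S)S^tb\|\le e^{-L}.
\]
Put $\sA'=\mathfrak a_{5L}(S')$. Then, for every $1$-Lipschitz function $\phi$ on $[0,\infty)$,
\[
\|\phi(\sA')b-\phi(\sA)b\|\le C_\gamma L^{-\gamma/2}.
\]
\end{proposition}

\begin{proof}
The left side is at most $5L+1$, so we may assume that $L$ is large in terms of $\gamma$. We complexify the space.

\emph{Step 1: smooth cut-offs.}
The function $F(z)=(S'-S)e^{-z\sA}b$ is holomorphic in the right half-plane. It is continuous and bounded by $3$ on the closure, and bounded by $e^{-L}$ on $[0,\infty)$. The two-constants theorem in each quadrant gives
\[
\|F(z)\|\le3e^{-2L/3}\qquad\text{for }|\arg z|\le\pi/6 .
\]
Let $K=\lfloor L/10\rfloor$. For $y>0$, put $\mu=K/y$ and
\[
g_y(x)=e^{-\mu x}\sum_{k=0}^K\frac{(\mu x)^k}{k!}=\Prob\big(\mathrm{Poisson}(\mu x)\le K\big).
\]
If $t\ge-\mu/2$, the disc of radius $\mu/4$ around $\mu+t$ lies in the sector above. Cauchy's estimates yield
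\begin{equation}\label{eq:nice}
\|(S'-S)S^tg_y(\sA)b\|
=\Big\|\sum_{k=0}^K\frac{(-\mu)^k}{k!}F^{(k)}(\mu+t)\Big\|
\le4^{K+1}e^{-2L/3}\le e^{-L/2}.
\end{equation}

\emph{Step 2: spectral separation.}
Let $L^{-\gamma/2}\le y\le L/200$. Put $N=\lceil\mu L^{-\gamma/2}\rceil\le K$ and $\theta=N/\mu$. Then $Ny=K\theta$ and
\begin{equation}\label{eq:theta}
L^{-\gamma/2}\le\theta\le L^{-\gamma/2}+\frac{11y}{L}
\le\min\Big\{\frac12,\ 2\Big(\frac{1+y}{L}\Big)^{\gamma/2}\Big\}.
\end{equation}
The Chernoff bounds for the Poisson law give, for $x\ge0$,
\begin{equation}\label{eq:chernoff}
\begin{split}
e^{Nx}g_y(x)&\le(1-\theta)^{-K}\le e^{K(\theta+\theta^2)},\\
e^{-Nx}(1-g_y(x))&\le(1+\theta)^{-K}\le e^{-K(\theta-\theta^2)}.
\end{split}
\end{equation}
We use the identity
\begin{equation}\label{eq:tele}
(S')^Nv-S^Nv=\sum_{k=0}^{N-1}(S')^{N-1-k}(S'-S)S^kv
\end{equation}
twice. First take $v=S^{-N}g_y(\sA)b$, and apply the spectral projection $\Pi_+=\one(|S'|\le e^{-y(1+2\theta)})$. By \eqref{eq:nice} and \eqref{eq:chernoff},
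\[
\|\Pi_+g_y(\sA)b\|\le e^{-K\theta(1+2\theta)}e^{K(\theta+\theta^2)}+Ke^{-L/2}
=e^{-K\theta^2}+Ke^{-L/2}.
\]
Next take $v=(I-g_y(\sA))b$ and $\Pi_-=\one(|S'|\ge e^{-y(1-2\theta)})$. The operator $S'$ is invertible on the range of $\Pi_-$. Applying $(S')^{-N}\Pi_-$ to \eqref{eq:tele} gives
\[
\|\Pi_-(I-g_y(\sA))b\|\le e^{-K\theta^2}+2Ke^{K\theta}e^{-L/2}.
\]
We have $K\theta\le L/20$ and $K\theta^2\ge KL^{-\gamma}$. Since $\gamma<1$, both bounds are at most $L^{-10}$.

\emph{Step 3: a partition of the spectrum.}
Let $c=20^{-2/\gamma}\le1/400$. Define $y_0=0$ and
\[
y_{j+1}=y_j+h_j,\qquad h_j=20L^{-\gamma/2}(1+y_j)^{1+\gamma/2},\qquad0\le j\le J,
\]
where $J\le L^2$ is the first index with $1+y_J>cL$. For $1\le j\le J$, the choice of $c$ gives
\[
1+y_j\le2(1+y_{j-1})\le L/200.
\]
So Step 2 applies to $y=y_j$, and \eqref{eq:theta} gives $2\theta y_j\le h_{j-1}\le h_j$. Also $y_{J+1}<5L$. With $G_j=g_{y_j}(\sA)$, we conclude that
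\[
\|\one(\sA'>y_{j+1})G_jb\|\le L^{-10},\qquad
\|\one(\sA'<y_{j-1})(I-G_j)b\|\le L^{-10}.
\]
Set $G_0=0$, $G_{J+1}=I$, $y_{-1}=0$ and $y_{J+2}=5L$. For $1\le j\le J+1$, put
\[
b_j=(G_j-G_{j-1})b,\qquad I_j=[y_{j-2},y_{j+1}].
\]
Then $b=\sum_jb_j$ and
\begin{equation}\label{eq:local}
\|b_j-\one_{I_j}(\sA')b_j\|\le4L^{-10}.
\end{equation}
The hypotheses also hold with $S'=S$. Hence \eqref{eq:local} remains true with $\sA''=\min(\sA,5L)$ in place of $\sA'$. Since $G_j-G_{j-1}$ is a contraction commuting with $\sA''$, it follows that
\[
\|b_j\|\le\|\one_{I_j}(\sA'')b\|+4L^{-10}.
\]

\emph{Step 4: summation.}
Every point lies in at most four of the intervals $I_j$. Their lengths satisfy
\[
|I_j|\le C_\gamma L^{-\gamma/2}(1+\min I_j)^{1+\gamma/2}.
\]
For $j=J+1$ this holds because $1+y_{J-1}\ge cL/2$. Using \eqref{eq:local} and the bounded overlap, we obtain
\begin{align*}
\Big\|\phi(\sA')b-\sum_j\phi(y_j)b_j\Big\|
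&\le\Big\|\sum_j\one_{I_j}(\sA')\big(\phi(\sA')-\phi(y_j)\big)b_j\Big\|+CL^{-7}\\
&\le2\Big(\sum_j|I_j|^2\|b_j\|^2\Big)^{1/2}+CL^{-7}\\
&\le C_\gamma L^{-\gamma/2}\|(I+\sA'')^{1+\gamma/2}b\|+CL^{-7}.
\end{align*}
The same bound holds for $\sA''$ in place of $\sA'$. Finally,
\[
\|\phi(\sA)b-\phi(\sA'')b\|\le\|\sA\one(\sA>5L)b\|\le L^{-\gamma/2}.\qedhere
\]
\end{proof}

\section{Proofs}\label{app:proofs}

We use repeatedly that $\|\sA^{\gamma/2}Q\|_2\le r$, that $\tr\Sigma_t\le t\tau$, and that
\begin{equation}\label{eq:entries}
\Sigma_{jk}=\frac{Q_{jk}}{x_j+x_k},\qquad
Q_{jk}=\chi(x_j+x_k)(\Sigma_1)_{jk},\qquad\chi(x):=\frac{x}{1-e^{-x}}.
\end{equation}
Since $\sA^{1/2}Z_0=A^{1/2}X_0$ and $\sum_jx_j\Sigma_{jj}\le\tau/2$, we also have
\begin{equation}\label{eq:energy}
\sup_{t\ge0}\E\|\sA^{1/2}Z_t\|^2\le3\tau/2 .
\end{equation}

\subsection{Proofs of Section \ref{sec:ident}}

\begin{proof}[Proof of Lemma \ref{lem:ident}]
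The identity \eqref{eq:identity} follows entrywise from \eqref{eq:psi} and \eqref{eq:entries}. The bound $|B_{jk}|\le\min(x_j,x_j^{-1})|Q_{jk}|$ gives \eqref{eq:B}. Put $\Gamma_{-l}=\Gamma_l^*$. Since $s^{l-1}(1-s)\le1/l$ for $s\in[0,1]$ and $l\ge1$,
\begin{equation}\label{eq:Gamma}
|(\Gamma_l)_{jk}|\le\frac{|Q_{jk}|}{\max(1,|l|)},\qquad l\in\mathbb Z .
\end{equation}
Thus $|\tr\Gamma_l|$ and $\|\Gamma_l\|_2$ are at most $\tau/\max(1,|l|)$.

Suppose first that $Z_0\sim N(0,\Sigma)$. Then $\E[D_i\otimes D_{i-l}]=\Gamma_l$, so the bias of $\widehat\Gamma_k$ has norm at most $\tau/n$. By Isserlis' formula, its variance is
\[
\frac1{n^2}\sum_{i,j=k+1}^n\Big((\tr\Gamma_{i-j})^2+\langle\Gamma_{i-j+k},\Gamma_{j-i+k}\rangle_2\Big)\lesssim\frac1n .
\]

In general, let $Z^\circ$ be a stationary solution driven by the same noise. Then
\[
\sum_{i=1}^n\|D_i-D_i^\circ\|^2=\sum_{i=1}^n\|(I-S)S^{i-1}(Z_0-Z_0^\circ)\|^2
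\le\|\sA^{1/2}(Z_0-Z_0^\circ)\|^2=:U^2,
\]
and $\E U^4\lesssim1$. The two versions of $\widehat\Gamma_k$ therefore differ in norm by at most $n^{-1}\big(U^2+2U(\sum_i\|D_i^\circ\|^2)^{1/2}\big)$. By H\"older's inequality this is $\mathcal O(n^{-1/2})$ in $L^2(\Omega)$.
\end{proof}

\subsection{A regression bound}
We use two known inequalities. Let $\xi_1,\dots,\xi_N$ be independent $N(0,\Lambda)$ vectors with $\|\Lambda\|\le1$ and $\tr\Lambda\le d\le N$. By \cite[Theorem 4]{KL},
\begin{equation}\label{eq:KL}
\E\Big\|\frac1N\sum_i\xi_i^{\otimes2}-\Lambda\Big\|\le C\sqrt{d/N}
\end{equation}
with an absolute constant $C$. Let $\boldsymbol\xi:\R^N\to H$ have columns $\xi_i$. For every $N\times N$ matrix $M$, the Chevet--Gordon inequality \cite{Gordon} gives
\begin{equation}\label{eq:chevet}
\E\|\boldsymbol\xi M\|\le\|M\|_2+\sqrt d\,\|M\| .
\end{equation}
The next lemma rests on the method of mixtures for self-normalized sums, as used in \cite{APS}.

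\begin{lemma}\label{lem:mixture}
Let $\eta_i\sim N(0,C_0)$, $1\le i\le N$, be adapted to a filtration $(\mathcal G_i)$, with $\eta_i$ independent of $\mathcal G_{i-1}$. Let $p_i$ be $\mathcal G_{i-1}$-measurable, and put $P=N^{-1}\sum_ip_i^{\otimes2}$. Suppose that $\tr C_0+\max_i\E\|p_i\|^2\le d\kappa$, where $1\le d\le N$. Then
\begin{equation}\label{eq:cross}
\E\Big\|(P+\kappa)^{-1/2}\Big(\frac1N\sum_ip_i\otimes\eta_i\Big)(C_0+\kappa)^{-1/2}\Big\|\le C\sqrt{d/N}.
\end{equation}
Moreover, with probability at least $1-C\sqrt{d/N}$,
\begin{equation}\label{eq:excite}
C_0+\kappa\le4\Big(\frac1N\sum_i(p_i+\eta_i)^{\otimes2}+\kappa\Big).
\end{equation}
\end{lemma}

\begin{proof}
The vectors $\xi_i=(C_0+\kappa)^{-1/2}\eta_i$ have a covariance $\Lambda$ with $\|\Lambda\|\le1$ and $\tr\Lambda\le d$. For \eqref{eq:cross}, it suffices to prove $\E\|U\|^2\le Cd$, where
\[
U=(NP+N\kappa)^{-1/2}\sum_ip_i\otimes\xi_i .
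\]
By projection and Fatou's lemma, we may work in finite dimension.

Fix $\zeta$ with $\langle\Lambda\zeta,\zeta\rangle\le16d$. For every $u$, successive conditioning gives
\[
\E\exp\Big(\sum_i\frac{\langle\xi_i,\zeta\rangle}{4\sqrt d}\langle p_i,u\rangle-\frac12\sum_i\langle p_i,u\rangle^2\Big)\le1 .
\]
Integrating over $u\sim N(0,(N\kappa)^{-1}I)$, we get
\[
\E\big[e^{\|U\zeta\|^2/(32d)}\det(I+P/\kappa)^{-1/2}\big]\le1 .
\]
Now integrate over the admissible $\zeta$ against the standard Gaussian measure. Given $U$, write $\zeta=av+\zeta^\perp$, where $v$ is a top right singular vector of $U$ and $\zeta^\perp\perp v$. The set
\[
\{\sqrt d\le a\le2\sqrt d,\ \|\Lambda^{1/2}\zeta^\perp\|^2\le4d\}
\]
has Gaussian measure at least $e^{-2d}/4$. Its points are admissible and satisfy $\|U\zeta\|^2\ge d\|U\|^2$. Hence
\[
\E\big[e^{\|U\|^2/32}\det(I+P/\kappa)^{-1/2}\big]\le4e^{2d}.
\]
Jensen's inequality and $\E\log\det(I+P/\kappa)\le\E\tr P/\kappa\le d$ give $\E\|U\|^2\le Cd$.

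With probability at least $1-C\sqrt{d/N}$, the norms in \eqref{eq:KL} and \eqref{eq:cross} are both at most $1/4$. On this event, put $a^2=\langle(C_0+\kappa)u,u\rangle$ and $b^2=\langle(P+\kappa)u,u\rangle$. Then
\[
\frac1N\sum_i\langle p_i+\eta_i,u\rangle^2+2\kappa\|u\|^2\ge\frac34a^2+b^2-\frac12ab\ge\frac12a^2,
\]
which implies \eqref{eq:excite}.
\end{proof}

\begin{lemma}\label{lem:orbit}
Let Assumptions \ref{ass:model} and \ref{ass:O} hold, and let $m_0\le m\le\omega^{1/6}$ for a sufficiently large constant $m_0$. With probability at least $1-Cm^{-1/4}$,
\[
\|\widehat S-S\|\le3\qquad\text{and}\qquad\sup_{t\ge0}\|(\widehat S-S)S^tB\|_2\lesssim rm^{-1/4}.
\]
\end{lemma}

\begin{proof}
Put $G=n^{-1}\sum_{i=1}^nY_{i-1}^{\otimes2}$ and $\vartheta=\|(I-O)\sA^{-1/2}\|\le K_0n^{-1/4}$. Note that $n\ge m^6$. By \eqref{eq:energy}, $\E\|D_i\|^2\lesssim1$, and so $\E\|Y_i\|^2\lesssim m^2$. Also, $Y_i$ is a combination of $Z_0,\dots,Z_i$ whose coefficients have absolute sum at most $2$. Hence $\E\|\sA^{1/2}Y_i\|^2\lesssim1$.

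\emph{Step 1: the Gram operator dominates the noise.}
Let $k\in\{1,m\}$ and $N=\lfloor(n-1)/k\rfloor$. Then $Z_{jk}-Z_{(j-1)k}=p_j+\eta_j$, where $p_j=-(I-S^k)Z_{(j-1)k}$ and $\eta_j\sim N(0,\Sigma_k)$ is independent of the past. By \eqref{eq:energy}, Lemma \ref{lem:mixture} applies with $d=Ck/\kappa$, and $d/N\lesssim1/m$. On the other hand,
\[
Z_{jk}-Z_{(j-1)k}=Y_{jk}-Y_{(j-1)k}+\frac1m\sum_{i=(j-1)k}^{jk-1}Y_i ,
\]
so that $\sum_{j\le N}(p_j+\eta_j)^{\otimes2}\le9nG$. Therefore, with probability at least $1-Cm^{-1/2}$,
\begin{equation}\label{eq:dom}
\Sigma_1+\kappa\le C(G+\kappa),\qquad\Sigma_m\le Cm(G+\kappa).
\end{equation}

\emph{Step 2: the regression residuals.}
We have $D_1=\eps_1-(I-S)Z_0$, and $D_i=SD_{i-1}+\eps_i-\eps_{i-1}$ for $i\ge2$. Consequently,
\[
Y_i-SOY_{i-1}=\eps_i-\bar\eps_i+w_i,
\]
where
\[
\bar\eps_i=(1-\rho)\sum_{l<i}\rho^{i-l-1}\eps_l,\qquad
w_i=S(I-O)Y_{i-1}-\rho^{i-1}(I-S)Z_0 .
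\]
We claim that, with probability at least $1-Cm^{-1/4}$, for all $u\in H$,
\begin{align*}
\Big|\frac1n\sum_i\langle\eps_i,u\rangle\langle Y_{i-1},u\rangle\Big|
&\le m^{-1/4}\|(\Sigma_1+\kappa)^{1/2}u\|\,\|(G+\kappa)^{1/2}u\|,\\
\frac1n\sum_i\langle\bar\eps_i,u\rangle^2&\le m^{-1/2}\|(\Sigma_1+\kappa)^{1/2}u\|^2,\\
\frac1n\sum_i\|w_i\|^2&\le\kappa/m .
\end{align*}
Each bound follows from Markov's inequality. For the first, use \eqref{eq:cross} with $p_i=Y_{i-1}$ and $d=Cm^2/\kappa=Cn/m$. For the second, use \eqref{eq:chevet} with $\xi_i=(\Sigma_1+\kappa)^{-1/2}\eps_i$, $d=\tau/\kappa$ and $M_{li}=(1-\rho)\rho^{i-l-1}\one_{l<i}$; here $\|M\|\le1$ and $\|M\|_2^2\le n/m$. For the third, $\|S(I-O)\|\le\vartheta$ gives
\[
\frac1n\sum_i\E\|w_i\|^2\lesssim\vartheta^4+\frac mn\lesssim\frac\kappa{m^2}.
\]
Let $\Xi=n^{-1}\sum_iO(\eps_i-\bar\eps_i+w_i)\otimes OY_{i-1}$. Apply the three bounds to $Ou$, and use \eqref{eq:dom} and the Cauchy--Schwarz inequality. Since $V=OGO+\kappa$, we obtain
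\begin{equation}\label{eq:Xi}
-Cm^{-1/4}V\le\Xi+\Xi^*\le Cm^{-1/4}V .
\end{equation}

\emph{Step 3: solving the normal equation.}
The solution of $UV+VU=F$ is $\mathcal J(F)=\int_0^\infty e^{-tV}Fe^{-tV}\dd t$. From \eqref{eq:lyap}, $\widehat S-S=E_1+E_2+E_3$ with
\[
E_1=-2\kappa\mathcal J(OSO),\qquad E_2=\mathcal J(\Xi+\Xi^*),\qquad E_3=OSO-S .
\]
The map $\mathcal J$ preserves order and $\mathcal J(V)=I/2$. So \eqref{eq:Xi} gives $\|E_2\|\lesssim m^{-1/4}$. Since $\|E_1\|,\|E_3\|\le1$, we get $\|\widehat S-S\|\le3$. By \eqref{eq:B},
\[
\|E_2S^tB\|_2\lesssim rm^{-1/4},\qquad
\|E_3S^tB\|_2\le2\vartheta\|\sA^{1/2}B\|_2\lesssim rm^{-1/4}.
\]

It remains to treat $E_1$. We have
\[
\|E_1V^{1/2}\|\le2\kappa\int_0^\infty e^{-\kappa t}t^{-1/2}\dd t\lesssim\sqrt\kappa .
\]
As $E_1=E_1O$, it follows from \eqref{eq:dom} that $\|E_1\Sigma_m^{1/2}\|\lesssim\sqrt{m\kappa}$. Split the integral
\[
S^tB=\int_0^\infty(I-S)^2S^{t+u}QS^u\dd u
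\]
at $u_0=(m-2-t)_+$. For the first part, expand $(I-S)^2$ and use the operator Cauchy--Schwarz inequality
\[
\Big\|\int F_1F_2\Big\|_2\le\Big\|\int F_1F_1^*\Big\|^{1/2}\Big(\int\|F_2\|_2^2\Big)^{1/2}.
\]
For $j=0,1,2$, it gives
\[
\Big\|\int_0^{u_0}E_1S^{t+j+u}Q^{1/2}\cdot Q^{1/2}S^u\dd u\Big\|_2
\le\|E_1\Sigma_m^{1/2}\|\sqrt{m\tau}\lesssim\frac{m^{5/2}}{\sqrt n}\lesssim rm^{-1/2},
\]
where the last step uses $m^6\le\omega$. The second part has norm at most
\[
r\int_{m-2}^\infty\sup_{x>0}\big(x^{2-\gamma/2}e^{-vx}\big)\dd v\lesssim rm^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Proofs of Section \ref{sec:rates}}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(A) By interpolation, $\|(I-O)\sA^{-\gamma/2}\|\le\vartheta^\gamma\lesssim m^{-\gamma}$. Hence \eqref{eq:auto} and \eqref{eq:Gamma} give
\[
\big(\E\|O\widehat\Gamma_kO-\Gamma_k\|_2^2\big)^{1/2}\lesssim n^{-1/2}+rm^{-\gamma}\lesssim rm^{-\gamma},\qquad k=0,1 .
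\]
Since $\|\psi(\widehat\sA)\|\lesssim\log m$, the identity \eqref{eq:identity} yields
\[
\big(\E\|\widehat Q_m-Q\|_2^2\big)^{1/2}\lesssim rm^{-\gamma}\log m+(\E U^2)^{1/2},
\]
where $U=\|\psi(\widehat\sA)B-\psi(\sA)B\|_2$. By \eqref{eq:B}, we always have $U\lesssim r\log m$. This proves the claim for bounded $m$.

For large $m$, work on the event of Lemma \ref{lem:orbit}. Apply Proposition \ref{prop:stability} in the space of Hilbert--Schmidt operators, on which $\sA$ and $\widehat S$ act by left multiplication. Take $b=B/(3r)$, $L=\frac15\log m$ and $\phi=\psi$. This gives $U\lesssim r(\log m)^{-\gamma/2}$ on that event. The complement contributes at most $Cr^2m^{-1/4}(\log m)^2$ to $\E U^2$.

(B) By Weyl's law, consecutive eigenvalues of $A_0$ have bounded ratios. So $\Delta A_0$ has a unit eigenvector $e$ whose eigenvalue satisfies $\log n\le x\lesssim\log n$. For $a\in\{1,2\}$, take $A=aA_0$ and $Q_a=c\chi(2ax)e^{\otimes2}$, where $c$ is determined by $(2x)^{\gamma/2}c\chi(4x)=r$. For large $n$, both models lie in $\Theta^0$, and $\|Q_2-Q_1\|_2\gtrsim rx^{-\gamma/2}$.

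By \eqref{eq:entries}, the data form a scalar autoregression with coefficient $s=e^{-ax}\le1/n$ and innovation variance $c$. Its Kullback--Leibler divergence from $n$ independent $N(0,c)$ variables is at most $ns^2/(2-2s^2)\le1/n$. By Pinsker's inequality, the total variation distance between the two models tends to zero. Le Cam's two-point bound proves (B).

The last assertion follows by taking $m=\lfloor\omega^{1/6}\rfloor$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:known}]
The innovations $\eps_i$ are now observable. Estimate $Q_{jk}$ by
\[
\chi(x_j+x_k)\,\frac1n\sum_i\langle\eps_i,e_j\rangle\langle\eps_i,e_k\rangle
\]
if $x_j,x_k\le M$, and by zero otherwise, where $M\ge1$. The squared bias is at most $2r^2M^{-\gamma}$. Since $\chi(x)\asymp1+x$, the variance is at most
\[
\frac2n\sum_{x_j,x_k\le M}\frac{\chi(x_j+x_k)^2}{\chi(2x_j)\chi(2x_k)}Q_{jj}Q_{kk}\lesssim\frac Mn .
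\]
Choose $M=\omega^{1/(1+\gamma)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quadratic}]
\emph{Upper bound.}
Let $\psi_K$ be the sum of the terms with $k<K$ in \eqref{eq:psi}, where $K=\lfloor\frac12\log\omega\rfloor$. Then
\[
\psi_K(\sA)B=-\sum_{k<K}\frac1{k+2}\sum_{l\le k}\binom kl(-1)^l\Gamma_{l+1}.
\]
In \eqref{eq:identity}, replace $\psi$ by $\psi_K$ and each $\Gamma_l$ by $\widehat\Gamma_l$. The resulting estimator belongs to $\mathcal Q$. By \eqref{eq:auto}, the second replacement costs $\lesssim2^Kn^{-1/2}\lesssim r\omega^{-1/10}$.

For the first replacement, write $s=e^{-x}$. Then
\[
0\le(\psi-\psi_K)(x)(1-s)^2=\sum_{k\ge K+2}\frac{(1-s)^k}k\le x(1-s)^{K+1}.
\]
So the entries of $(\psi-\psi_K)(\sA)B$ are bounded by $(1-s_j)^{K+1}|Q_{jk}|$. Moreover, $(1-s)^{K+1}\lesssim(x/\log K)^{\gamma/2}$. This is clear for $x\ge\frac12\log K$, and otherwise the left side is at most $\min(1,x)e^{-\sqrt K}$. The first replacement thus costs $\lesssim r(\log K)^{-\gamma/2}$.

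\emph{Lower bound.}
Put $r_0=\min(r,\tau)\asymp r$, and let $\widehat Q\in\mathcal Q$ have $\cR(\widehat Q,\Theta^c)=\delta r_0$. We may assume $\delta\le1$. For $x\ge1$ and a unit vector $e$, consider a model with $X_0=0$, $\sA e=xe$ and $Q=qe^{\otimes2}$, where $q=r_0x^{-\gamma/2}$.

Then $Z_i=z_ie$ and $\widehat Q=(z^\top Mz)e^{\otimes2}$, for a symmetric $n\times n$ matrix $M$ that does not depend on $x$. We have
\[
\E[z^\top Mz]=\frac{q\,p(e^{-x})}{2x},\qquad p(s)=\sum_{i,j=1}^nM_{ij}\big(s^{|i-j|}-s^{i+j}\big).
\]
The bound on the bias gives
\begin{equation}\label{eq:poly}
|p(e^{-x})-2x|\le2\delta x^{1+\gamma/2},\qquad x\ge1 .
\end{equation}
For $x=1$, the covariance matrix of $z$ is at least $qI/10$. The bound on the variance therefore gives $\|M\|_2\lesssim1$. Thus the coefficients of $p$ have absolute sum $\lesssim n$.

Let $p_k$ be the truncation of $p$ at degree $k=\lceil2\log n\rceil$. Then $|p-p_k|\lesssim1/n$ on $[0,e^{-1}]$. Let $\Pi$ be the maximum of $|p_k|$ on this interval. Markov's inequality for polynomials gives $|p_k'|\le2ek^2\Pi$ there.

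Put $x_*=3\log k$. Use \eqref{eq:poly} on $[k^{-3},e^{-1}]$ and the derivative bound on $[0,k^{-3}]$. This gives $\Pi\le Cx_*^2+2e\Pi/k$, so $\Pi\lesssim x_*^2$. Consequently,
\[
|p(e^{-x_*})-p(e^{-2x_*})|\lesssim x_*^2/k+1/n\longrightarrow0 .
\]
Comparing with \eqref{eq:poly} at $x_*$ and $2x_*$ yields $\delta\gtrsim x_*^{-\gamma/2}\asymp(\log\log n)^{-\gamma/2}$.
\end{proof}

\subsection{Proofs of Section \ref{sec:constants}}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
\emph{Upper bound in (A).}
Let $\delta_k=\|\widehat\Gamma_k-\Gamma_k\|_2$. The compression of $S$ to the span of the increments competes in the definition of $\widetilde S$, and $S\Gamma_1=\Gamma_2$. Hence
\[
\|\widetilde S\widehat\Gamma_1-\widehat\Gamma_2\|_2\le\|S\widehat\Gamma_1-\widehat\Gamma_2\|_2\le\delta_1+\delta_2,
\]
and so $\|(\widetilde S-S)B\|_2\le3\delta_1+2\delta_2$.

We have $\|f\|_\infty\lesssim\ell$ and $\operatorname{Lip}(f)\lesssim\ell e^\ell$. The spectral theorem for $\widetilde S$ gives
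\[
\|(f(\widetilde S)-f(s_j))e_j\|\le\operatorname{Lip}(f)\|(\widetilde S-s_j)e_j\|.
\]
On $\Theta^c$, we can choose $(e_j)$ so that $Q$ and $B$ are diagonal. It follows that
\[
\|(f(\widetilde S)-f(S))B\|_2\le\operatorname{Lip}(f)\|(\widetilde S-S)B\|_2 .
\]
By Lemma \ref{lem:ident}, $\widetilde Q-Q$ therefore equals $2(f(S)-\psi(\sA))B$ up to a term whose root mean square is $\lesssim\ell e^\ell n^{-1/2}=o(v_n)$, uniformly on $\Theta^c$.

Since $\psi$ is $1$-Lipschitz, the diagonal entries of $2(f(S)-\psi(\sA))B$ are bounded by $Q_{jj}|\varphi(x_j)-x_j|/x_j$. Once $c_\gamma\ell\ge1$, we have
\[
|\varphi(x)-x|\le c_\gamma x(x/\ell)^{\gamma/2},\qquad x\ge0 .
\]
Indeed, the left side vanishes for $x\le\ell$ and is at most $c_\gamma\ell$ for $\ell\le x\le(1+c_\gamma)\ell$. For $x=u\ell$ with $u\ge1+c_\gamma$, the inequality reads $u-1-c_\gamma\le c_\gamma u^{1+\gamma/2}$, which holds by \eqref{eq:constant}. Thus
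\[
\cR(\widetilde Q,\Theta^c)\le c_\gamma r\ell^{-\gamma/2}+o(v_n)=(c_\gamma+o(1))v_n .
\]

\emph{Priors for the lower bounds.}
From now on, let $\ell=\frac12\log\omega$, so that $v_n=r\ell^{-\gamma/2}$. Put
\[
d=\lceil\Delta^{-\gamma}\ell^{\gamma/2}\rceil\longrightarrow\infty .
\]
Let $u$ attain the maximum in \eqref{eq:constant}, and put $w=u^{1+\gamma/2}$ and $\alpha=w/(1+w)$. Fix orthogonal subspaces $H_0,H_1\subset H$ of dimension $d$, each identified with $\R^d$. Let $P$ be a uniformly distributed orthogonal projection of rank $\lfloor\alpha d\rfloor$ on $\R^d$. Set
\[
\sA_P=\ell P+u\ell(I-P),\qquad x_0=\Delta/\ell .
\]
Take $X_0=0$ and, on $H_0\oplus H_1$,
\[
\sA=\begin{pmatrix}x_0I&0\\0&\sA_P\end{pmatrix},\qquad
Q=\begin{pmatrix}a\chi(2x_0)I&b\chi(x_0+\sA_P)\\ b\chi(x_0+\sA_P)&c\chi(2\sA_P)\end{pmatrix}.
\]
On the orthogonal complement, let $Q=0$ and let $A$ be any fixed admissible operator. By \eqref{eq:entries}, the innovation covariance is
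\[
\Sigma_1=\begin{pmatrix}aI&bI\\ bI&cI\end{pmatrix},
\]
which does not depend on $P$. Fix $\delta\in(0,1)$, and define the deterministic number $\beta>0$ by
\[
\beta^2=\frac{(1-\delta)r^2}{\|\sA_P^{1+\gamma/2}\|_2^2}
\sim\frac{(1-\delta)r^2}{d\,\ell^{2+\gamma}(\alpha+(1-\alpha)w^2)} .
\]

For (A), take $a=b=0$ and $c=\beta/2$. Then $\|\sA^{\gamma/2}Q\|_2^2\sim(1-\delta)r^2$ and $\tr Q\le\sqrt d\,r\ell^{-\gamma/2}\to0$. So the models lie in $\Theta^c$ for large $n$.

For (B), take $a=\tau/(2d)$, $b=\beta$ and $c=u\ell b^2/a\asymp r^2\ell^{-1-\gamma}$. For large $n$ and $x\in\{\ell,u\ell\}$,
\[
b^2\chi(x_0+x)^2\le2u\ell xb^2\le ac\,\chi(2x_0)\chi(2x),
\]
so $Q\ge0$. Since $r^2d\asymp\ell^{\gamma/2}$, we have $\tr Q\to\tau/2$ and
\[
\|\sA^{\gamma/2}Q\|_2^2=(1-\delta+o(1))r^2+\mathcal O\big(x_0^\gamma+c^2d\ell^{2+\gamma}\big)=(1-\delta+o(1))r^2 .
\]
So these models lie in $\Theta$ for large $n$.

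\emph{The data carry little information on $P$.}
Let $\Prob_P$ be the law of the data. Let $\Prob_*$ be the law of the autoregression with the same innovations and with $e^{-\sA_P}$ replaced by zero. Under $\Prob_P$, the $H_1$-component of $Z_i$ has covariance at most $2cI$. The $H_1$-component of $\eps_i$ has conditional covariance at least $cI/2$ given its $H_0$-component. The chain rule therefore gives, in both cases,
\[
\KL(\Prob_P\,\|\,\Prob_*)\lesssim nde^{-2\ell}=d\Delta^{-\gamma}.
\]
Let $\pi$ be the prior and $\pi'$ the posterior law of $P$. The mutual information $\E\KL(\pi'\|\pi)$ is at most $\E\KL(\Prob_P\|\Prob_*)\lesssim d\Delta^{-\gamma}$.

For $d\ge3$, a function $F$ on $SO(d)$ that is $1$-Lipschitz for $\|\cdot\|_2$ satisfies
\[
\Prob(|F-\E F|\ge t)\le2e^{-c_0dt^2}
\]
under Haar measure, with an absolute constant $c_0>0$ \cite[Theorem 4.4.27]{AGZ}. For a fixed projection $P_0$ and a matrix $M$, the map $U\mapsto\langle M,UP_0U^*\rangle_2$ is $2\|M\|_2$-Lipschitz. Hence
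\[
\E\exp\langle M,P-\E P\rangle_2\le\exp(C\|M\|_2^2/d).
\]
Let $\bar P$ be the posterior mean. The Donsker--Varadhan inequality gives
\[
\langle M,\bar P-\E P\rangle_2\le\KL(\pi'\|\pi)+C\|M\|_2^2/d .
\]
Choose $M=d(\bar P-\E P)/(2C)$ and take expectations. We obtain
\[
\E\|\bar P-\E P\|_2^2\lesssim\Delta^{-\gamma}=o(d).
\]
Therefore
\[
\E\|P-\bar P\|_2^2=\E\|P-\E P\|_2^2-o(d)\sim d\alpha(1-\alpha).
\]

\emph{The Bayes risk.}
Every block of $Q$ is an affine function of $P$. In case (A), the $H_1$-block has slope of modulus $(1+o(1))\beta(u-1)\ell$. In case (B), both off-diagonal blocks do. Let $\nu=1$ in case (A) and $\nu=2$ in case (B). The Bayes mean square error is then at least
\begin{align*}
(1+o(1))\,\nu\beta^2(u-1)^2\ell^2d\,\alpha(1-\alpha)
&\sim\nu(1-\delta)v_n^2\,\frac{(u-1)^2\alpha(1-\alpha)}{\alpha+(1-\alpha)w^2}\\
&=\nu(1-\delta)c_\gamma^2v_n^2 .
\end{align*}
The minimax risk dominates the Bayes risk. Letting $\delta\downarrow0$ proves both lower bounds.
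\end{proof}

\end{document}
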